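# Parse Completion with a Felicitous Teacher: Learning Unambiguous Grammars in Polynomial Time from Two Kinds of Question

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that only adds rules to its grammar cannot recover from over-generalization. Nowlan suggested that a teacher could guide such a learner by saying whether an example introduces a new concept or generalizes earlier examples. We make this suggestion precise in two ways, as yes/no questions about strings chosen by the learner, and show that together they make induction exact and efficient. The teacher's grammar may be any unambiguous context free grammar with binary rules over a fixed alphabet, and the examples must introduce each non-terminal through a designated base phrase. The learner then never over-generalizes, meets at most one impasse per non-terminal, and resolves each impasse in deterministic time polynomial in the length of the examples it has kept. It is shown no brackets or category names and asks no equivalence queries. With either kind of question alone, a deterministic learner that never over-generalizes needs exponential effort in the worst case.

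## 1 Introduction

A failure-driven learner keeps its grammar until it meets an example that it cannot parse, and then adds rules. Nowlan [13] studied this process under the name *parse completion*. He divided the added rules into those that build structure with new non-terminals and those that reuse old non-terminals, which supply recursion. His main result is that, for every context free language, a finite sample provides enough structure for rules of the second kind to finish the job.

That result does not say which rules to add. With k non-terminals there are on the order of 2^(k³) candidate grammars, and a wrong choice is permanent. Following VanLehn [17], Nowlan proposed a *felicity condition*: the teacher should say whether each example is a new concept or a generalization of what came before. He tried this as a heuristic on aⁿbⁿ, and left efficient search as future work.

We show that this distinction supports a polynomial time algorithm for all unambiguous grammars with binary rules. There are two provisos. The learner may ask about strings of its own choosing, and each concept must first be shown in its base form. Under these conditions the examples that build structure are the only examples needed. The learner can find all of the recursion by asking questions, and can certify it before adopting it.

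## 2 The Design Space of Felicity Conditions

This section defines the setting and outlines the results. The proofs occupy Sections 3 to 6.

The alphabet Σ is fixed and known, and we may assume it has at least two letters. A grammar is *binary* if every rule has the form A → a or A → YZ, where a is a terminal and Y, Z are terminals or non-terminals. This includes Chomsky Normal Form, so every unambiguous context free language without the empty string has an unambiguous binary grammar. The teacher holds such a grammar G, with no useless non-terminals. Members of L(G) are called *sentences*.

The teacher regards one rule of each non-terminal as its *base rule*. Any choice is allowed for which applying base rules alone always terminates. Starting from A, the base rules produce the *base tree* T_A, whose yield is the *base phrase* of A.

**Definition:** A set X of sentences is *felicitous* if, for every non-terminal A occurring in their derivation trees, T_A is a subtree of one of those trees. A presentation (a sequence of sentences) is felicitous if all of its initial segments are.

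The shortest-first presentation used in [13] is an instance. Order strings by length and then alphabetically, and let the base rule of A be the top rule in the derivation of its least phrase. This order respects concatenation, so T_A yields that least phrase, and the least sentence that uses A contains T_A.

The statement that a string "generalizes earlier examples" has two natural readings. It may mean that the string needs no new concept, or that it elaborates a particular example. Each reading gives a question.

1. **The concept question.** Is w in L_X? Here X is the set of examples so far, and L_X is the set of sentences whose trees use only non-terminals that occur in the trees of X.
2. **The simplification question.** Is w ⊑ w′? This means that both strings are sentences, and that the tree of w results from the tree of w′ by replacing zero or more subtrees with the base trees of their roots.

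The learner submits plain strings and receives one bit. Asking whether w ⊑ w is an ordinary membership query.

For example, take

  S → ab | aU,  U → Sb,

with base rules S → ab and U → Sb. Then ab ⊑ aabb ⊑ aaabbb, and so on. The set {ab} is felicitous, and L_{ab} contains only ab. The set {aabb} is also felicitous, and L_{aabb} is the whole language.

Theorem 1 states that from a felicitous X, using both questions, the learner can compute a grammar for exactly L_X in time polynomial in the total length of X. Theorem 2 turns this into a failure-driven learner. Theorem 3 shows that neither question can be dropped.

**Earlier work.** Some help beyond the usual queries is to be expected. Under cryptographic assumptions, general context free grammars cannot be predicted in polynomial time even with membership queries [3]. Efficient algorithms for very broad classes use non-terminal membership and equivalence queries [2], or take bracketed trees as data [4, 12, 15]. Efficient algorithms that work with strings alone cover restricted classes, such as simple deterministic languages [16] and distributionally defined families [8]. Charikar, Kleinberg and Pabbaraju [7] show that one bit of annotation per string permits identification in the limit of any countable family of infinite languages, but their annotation is non-constructive and gives no time bound.

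Like structural queries, our questions depend on the teacher's grammar and reveal something about its derivations. The models are therefore not directly comparable. We know of no earlier polynomial time algorithm that learns all unambiguous languages exactly, without equivalence queries, from unannotated strings and yes/no answers.

Two ideas in the proof are borrowed. The first is Angluin's observation [1] that a sample reaching every state of a finite automaton makes equivalence queries unnecessary, which Besombes and Marion [4] extended to trees. Lemma 8 adapts that argument. The second is to compare words in the free group and to treat commuting phrases separately, as in work on morphisms and tree transducers [5, 9, 14]. Lemmas 3, 5 and 6 are in that tradition. In those papers the underlying grammar or transducer is given, and in the related learning algorithm of [11] the input trees are given. Here both are hidden.

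## 3 A Partial Order for Sentences

Throughout Sections 3 to 5, X is a non-empty felicitous set of total length m. Delete from G every non-terminal that does not occur in the trees of X, together with the rules that mention it. By felicity the remaining base trees are intact. So we may assume that L(G) = L_X, that the concept question tests membership, and that every base phrase is a substring of a member of X.

Since G is unambiguous, the learner can use a sentence as a name for its tree. We write w_t for the yield of a tree t.

A *mark* of a tree is a node whose rule is not a base rule. A tree is determined by the positions of its marks and the rules used at them. Replacing a subtree by a base tree erases the marks inside it and leaves the others alone. Hence:

> The simplifications of t are obtained by keeping a set of its marks that is closed under marked ancestors. They are ordered by inclusion of these sets.

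Call t′ a *step* from t if t ⊑ t′ and t′ has exactly one more mark. A step replaces a base subtree by a tree whose only mark is its root. The new phrase has length at most 2m, so a tree with k marks has a yield of length at most (2k+1)m.

A *chain* is a tree whose marks lie on one path from the root. The empty chain o is the base tree of the start symbol. For any other chain, the lowest mark is its *tip*, the rule used there is its *type*, and erasing the tip gives its *parent*. The chain o has a type of its own.

A *growth* of a chain c ≠ o is a tree that uses the same rules as c everywhere except possibly strictly below the tip. Every tree is a growth of o. The *children* of c are its growths with exactly one more mark, and they are again chains.

Two children are *compatible* if their tips are distinct nodes and neither is above the other. One of them is then to the *left* of the other. By considering the topmost added marks, we see that every growth of c arises uniquely as follows:

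1. Choose pairwise compatible children e₁, …, e_k of c, listed from left to right, with k ≥ 0.
2. Choose a growth t_i of each e_i.
3. For each i, graft onto c the subtree of t_i at the tip of e_i.

We call the result the *graft* of t₁, …, t_k.

The learner always reaches a chain by descending from o, so it knows the sentences of the chain's ancestors.

**Lemma 1:** The learner can do the following in time polynomial in m and the number of marks involved.

(a) List the steps from a given tree.

(b) Find o, and list the children of a given chain.

(c) Decide whether two children e, f of a chain are compatible. If they are, and t, t′ are chains that are growths of e, f respectively, find the sentence of their graft.

**Proof:** (a) Call a string a *piece* if it is a letter or a substring of a member of X. Form every string obtained from w_t by replacing a substring with one piece or a concatenation of two. Keep the sentences that lie strictly above t. This polynomial list includes every step. Every tree strictly above t lies above some step, so the steps are the minimal members of the list.

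(b) The chain o is the ⊑-least sentence among the pieces, and its children are its steps. Now let c have parent c⁻, and let t be a step from c. If the new mark is below the tip of c, the simplifications of t are linearly ordered, so c is the only step from c⁻ that lies below t. Otherwise the tip of c can be erased from t, giving a second step from c⁻ that lies below t. Simplification questions distinguish these cases.

(c) Distinct children e and f are compatible exactly when some step from e lies above f. If they are compatible, their graft is such a step. Conversely, suppose some tree lies above both. Their tips cannot coincide, since then their rules would agree and e = f. Nor can the tip of e be above the tip of f, since it would then be a mark of f. The reverse case is the same.

To find the graft, start at t and run through the chains f = f₁ ⊏ f₂ ⊏ … ⊏ t′. At stage i, move to the step from the current tree that lies above f_i. This step is unique, because its new mark must be the tip of f_i with the same rule. ∎

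**Lemma 2:** The learner can compute in polynomial time a set C of chains that contains a chain of every type.

**Proof:** Let C consist of the chains that are simplifications of members of X, together with their children. Apart from o, there is at most one chain of the first kind for each mark in the trees of X, and there are at most 2m such marks. These chains are closed under taking parents, so a search from o finds them all.

Let r be a non-base rule for A. By felicity, T_A occurs at some node of a tree of X. Keep only the marks above that node. This gives a chain of the first kind that still has T_A at that node. Applying r there gives a child of type r. ∎

The learner does not know which members of C have which types.

## 4 A Space of Effects

Knowing the steps does not tell the learner where they occur. The step from ab to aabb could replace a by aab, or b by abb, or ab by aabb. The first two readings give the over-general grammars 2 and 6 in Figure 18 of [13].

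We postpone this choice by regarding sentences as elements of the free group F on Σ. All three readings then become left multiplication by the same element,

  d = aabb(ab)⁻¹ = aaba⁻¹.

The next step, from aabb to aaabbb, is left multiplication by ada⁻¹. Reuse of a rule thus appears as conjugacy.

We need the following facts about F.

- The centralizer Cen(g) of an element g ≠ 1 is infinite cyclic. Consequently the centralizer of any set is F, a maximal cyclic subgroup, or trivial. If z ≠ 1, the reduced length of zʲ is at least |j| [10].
- Given two finite lists of elements of F, one can find in polynomial time an element that conjugates the first list to the second, or determine that none exists [6, Theorem 1].

The *effect* at c of a growth t of c is w_t w_c⁻¹. Let H(c) be the set of these effects, so that L(G) = H(o)w_o.

The *label* of a child e of c is d_e = w_e w_c⁻¹. By unambiguity, labels differ from 1, and distinct children of c have distinct labels. Put J(e) = H(e)d_e. This is the set of effects at c of the growths of e.

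Suppose t is the graft of t₁, …, t_k, listed from left to right, and t_i has effect h_i ∈ J(e_i) at c. Then

  w_t = h₁ ⋯ h_k w_c.  (1)

To see this, write w_c = u_i x_i v_i and w_{t_i} = u_i z_i v_i, where x_i is the phrase being replaced. Then h_i = u_i z_i x_i⁻¹ u_i⁻¹. Multiplying by h_i replaces x_i with z_i in any word that begins with u_i x_i. Applying h_k first and h₁ last gives (1).

For children e, f of c, write e ∼ f if every element of J(e) commutes with every element of J(f). Write e ≺ f if e and f are compatible and either e is left of f or e ∼ f. The relation ≺ retains as much of the left-to-right order as we need.

**Lemma 3:** H(c) is the set of products h₁ ⋯ h_k with k ≥ 0 and h_i ∈ J(e_i), where e₁, …, e_k are children of c and e_i ≺ e_j whenever i < j.

**Proof:** Every effect has this form by (1). Conversely, the children in such a product are pairwise compatible. If two adjacent ones are out of left-to-right order, their factors commute, and exchanging them preserves the condition. After sorting, (1) shows that the product is the effect of a graft. ∎

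We next describe the experiments that the learner performs.

**Definition:** A *path* of c is a sequence of labels (d_{c₁}, …, d_{c_k}), possibly empty, where c₀ = c and each c_i is a child of c_{i−1}. A *fork* of c is such a path followed by one pair [d_e, d_f], where e ≺ f are children of c_k. Paths and forks are called *probes*, and B(c) is the set of probes of c.

For γ ∈ F, let γ·p be the result of replacing each label d in the probe p by γdγ⁻¹. We use the same notation for sets of probes.

Let Z(c) be the centralizer of all labels on paths of c. Its elements fix every probe of c. By (1) and induction on the number of added marks, H(c) lies in the group generated by these labels.

For chains c and s, let Γ(c,s) be the set of elements uu′⁻¹, where u is a prefix of w_c and u′ is a prefix of w_s.

**Lemma 4:** If c and s have the same type, there is an α ∈ Γ(c,s) with B(c) = α·B(s). There is also a bijection from the growths of s to the growths of c that preserves the number of added marks and conjugates effects by α.

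**Proof:** For the type of o, take α = 1. Otherwise c and s have the same subtree at their tips, say with yield y. Write w_c = uyv and w_s = u′yv′ accordingly, and put α = uu′⁻¹.

Match growths that have the same subtree at the tip. If that subtree yields z, the two effects are uzy⁻¹u⁻¹ and u′zy⁻¹u′⁻¹, which are conjugate by α. At every depth, labels and members of the sets J(e) are quotients of such effects, so they are conjugated by α as well. The matching also preserves children, compatibility and left-to-right order. It therefore preserves ≺. ∎

When s ∈ C, we call this pair (s,α) a *model* of c. By Lemma 2 every chain has a model. The learner cannot recognize it, but it is one of polynomially many candidates.

Accordingly, given a family E of finite sets E_s ⊆ B(s), one for each s ∈ C, define

  E[c] = { γ·p : s ∈ C, p ∈ E_s, γ ∈ Γ(c,s) } ∩ B(c).

If (s,α) is a model of c, then

  α·E_s ⊆ E[c].  (2)

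By Lemma 1 the learner can test whether a given sequence is a path of c. It can therefore compute E[c] when E consists of paths.

**Lemma 5:** The learner can compute in polynomial time, for each s ∈ C, a set W_s of paths of s that contains the empty path and whose labels have centralizer Z(s).

**Proof:** Start with only the empty path in each W_s. Repeatedly look for s ∈ C, a child e of s, and p ∈ W[e] such that adding (d_e, p) to W_s would shrink the centralizer of its labels. Add one such path and continue.

Each centralizer shrinks at most twice, so there are at most 2|C| additions. Each added path is at most one label longer than an earlier path. The procedure thus takes polynomial time.

When it stops, we claim that any δ commuting with the labels of W_s commutes with the labels of every path of s. We use induction on the length of the path, for all s together. The empty path is trivial.

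Consider a path (d_e, q), and let (σ,α) be a model of e. Since nothing more can be added, (2) shows that δ commutes with d_e and with the labels of α·W_σ. So α⁻¹δα commutes with the labels of W_σ. By induction it commutes with the labels of α⁻¹·q, which is a shorter path of σ. Hence δ commutes with the labels of q. ∎

**Lemma 6:** The learner can decide e ≺ f for children of any chain c, in time polynomial in m and the number of marks of c.

**Proof:** By Lemmas 4 and 5 and inclusion (2), the labels of W[e] have centralizer Z(e). Let J₀(e) consist of the effects at c of the chains met when following the paths in W[e] from e, including e itself.

The set J₀(e) generates the same group as d_e and the labels of W[e]. Its centralizer is therefore Cen(d_e) ∩ Z(e). This subgroup centralizes all of J(e), and J₀(e) ⊆ J(e). Thus J₀(e) and J(e) have the same centralizer. Applying this to e and then to f shows that e ∼ f exactly when J₀(e) and J₀(f) commute elementwise.

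Now test whether e and f are compatible. If they are, then for each h ∈ J₀(e) and h′ ∈ J₀(f), find the graft of the two corresponding chains by Lemma 1(c), and compare its sentence with hh′w_c.

If e is left of f, all comparisons succeed by (1). If f is left of e, the sentence of the graft is h′hw_c, so all comparisons succeed exactly when e ∼ f. ∎

From now on the learner can test forks as well as paths.

## 5 The Completion Algorithm

To introduce recursion, the learner must assert that everything that can be done below one chain can also be done below another. This is a claim about infinitely many sentences. We now construct finite sets of probes that certify such claims. The first lemma reduces the conjugating elements that must be considered to a short list.

**Lemma 7:** For s, s′ ∈ C, the learner can compute in polynomial time a list Λ(s′,s) ⊆ F with the following property. Every γ with γ·W_s ⊆ B(s′) has the form λδ, where λ ∈ Λ(s′,s) and δ ∈ Z(s).

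**Proof:** If W_s has no labels, then Z(s) = F and we take the list {1}.

Otherwise let d be the first label of a non-empty path in W_s. Then γdγ⁻¹ must be the label d′ of a child of s′. For each such d′ that is conjugate to d, compute one conjugating element γ₀. Any γ sending d to d′ lies in γ₀Cen(d). There are two cases.

1. All labels in W_s commute with d. Then Z(s) = Cen(d), and the elements γ₀ form the list.

2. Some path in W_s begins (d₁, …, d_k), where d_k is its first label that does not commute with d. Since Cen(d) is abelian, γ and γ₀ act alike on d₁, …, d_{k−1}. So γ₀·(d₁, …, d_{k−1}) must be a path of s′, and γd_kγ⁻¹ must be the label d″ of a child of the chain at its end. There are polynomially many such pairs (d′,d″). For each one, list an element conjugating (d,d_k) to (d′,d″), if one exists. It is unique, because Cen(d) ∩ Cen(d_k) is trivial. ∎

**Lemma 8:** The learner can compute in polynomial time finite sets E_s ⊆ B(s), for s ∈ C, such that for every chain c and every γ ∈ F,

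  γ·E_s ⊆ B(c) implies γH(s)γ⁻¹ ⊆ H(c).

**Proof:** Start with E_s = W_s. For the current family E, let E_s⁺ consist of the following probes of s:

- the forks ([d_e, d_f]), for children e ≺ f of s;
- the probes (d_e, p), for children e of s and p ∈ E[e].

Repeatedly look for s, s′ ∈ C, λ ∈ Λ(s′,s) and p ∈ E_s⁺ such that

  λ·E_s ⊆ B(s′) but λ·p ∉ B(s′).

Add one such p to E_s and continue. After this addition the triple (s, s′, λ) can never qualify again, so there are polynomially many rounds.

Each new probe is at most one entry longer than an earlier probe. Since it belongs to B(s), its labels are quotients of sentences with polynomially many marks, and so have polynomial length. The whole procedure takes polynomial time.

When it stops, we have for every chain c and every γ ∈ F:

  γ·E_s ⊆ B(c) implies γ·E_s⁺ ⊆ B(c).  (3)

To see this, let (s′,β) be a model of c. Then β⁻¹γ carries E_s, which contains W_s, into B(s′). By Lemma 7, β⁻¹γ = λδ with λ ∈ Λ(s′,s) and δ ∈ Z(s). Since δ fixes every probe of s, we have λ·E_s ⊆ B(s′). The stopping condition gives λ·E_s⁺ ⊆ B(s′), and conjugating by β gives (3).

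Now suppose γ·E_s ⊆ B(c), and let t be a growth of s with effect h. We show that γhγ⁻¹ ∈ H(c). We use induction on the number of marks that t adds to s, for all s, c and γ together.

*Base case:* If t adds no marks, then h = 1, which lies in H(c).

*Inductive case:* Let t be the graft of growths t_i of children e₁, …, e_k of s, listed from left to right. By (1),

  h = (g₁d_{e₁}) ⋯ (g_k d_{e_k}),

where g_i is the effect of t_i at e_i.

Each E[e_i] contains the empty path, so (3) shows that c has a child e_i′ with label γd_{e_i}γ⁻¹. This child is unique. Applying (3) to the forks gives e_i′ ≺ e_j′ for i < j.

Fix i, and let (σ,α) be a model of e_i. By (2), E_s⁺ contains (d_{e_i}, α·p) for every p ∈ E_σ. So (3) gives

  (γα)·E_σ ⊆ B(e_i′).

By Lemma 4, α⁻¹g_iα is the effect of a growth of σ that adds fewer marks than t does. The inductive hypothesis, applied to σ, e_i′ and γα, yields γg_iγ⁻¹ ∈ H(e_i′).

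Thus γ conjugates the ith factor of h into J(e_i′). By Lemma 3, γhγ⁻¹ ∈ H(c). ∎

It remains to express these group-theoretic facts as an ordinary grammar. There is one difficulty. Lemma 3 requires e_i ≺ e_j for all pairs, and ≺ need not be transitive. A derivation must therefore remember which children are still available.

For a set K of pairwise compatible children of s, let N_s(K) be the set of children f of s such that e ≺ f for every e ∈ K. There may be exponentially many sets K, but unambiguity limits the number of sets N_s(K).

**Lemma 9:** For s ∈ C there are only polynomially many distinct sets N_s(K), and the learner can list them in polynomial time.

**Proof:** Let K = {e₁, …, e_k} be non-empty and listed from left to right. Let i be the largest index below k for which e_i ∼ e_k fails, or 0 if there is none.

If i > 0, then N_s(K) = N_s({e_i, …, e_k}). Indeed, let f belong to the latter set. If f were left of e_i, it would also be left of e_k, which forces f ∼ e_i and f ∼ e_k. Then J(e_i) and J(e_k) would both lie in the abelian group Cen(d_f), contrary to the choice of i. So f is right of e_i, and hence right of all the earlier members of K.

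It follows that N_s(K) is determined by e_i, if there is one, and by K′ = {e_{i+1}, …, e_k}. Fix e_k and a generator z of Cen(d_{e_k}). All labels of members of K′ lie in this cyclic group, so their graft has sentence zʲw_s for some j. By unambiguity, j determines the graft, and hence K′.

That sentence has length at most 2m|w_s|, so |j| ≤ (2m+1)|w_s|. There are thus polynomially many choices of e_i, e_k and j.

To list the sets, start from N_s(∅), and from each set N found, form N ∩ N_s({e}) for every e ∈ N. This produces only sets of the form N_s(K). It produces all of them, since the members of K can be added from left to right. ∎

**Theorem 1:** Fix an alphabet. There is a deterministic algorithm with the following property. Let G be any unambiguous binary grammar, with any choice of base rules, and let X be a non-empty felicitous set of total length m. Given X, and using concept questions for X and simplification questions, the algorithm outputs a context free grammar for exactly L_X in time polynomial in m.

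**Proof:** Compute C, the sets E_s of Lemma 8, and the sets of Lemma 9. Number the positions in a string from 0, and write w[i:j] for the substring between positions i and j, with w[:i] and w[j:] for prefixes and suffixes.

The output has a non-terminal ⟨s,i,j,N⟩ for each s ∈ C, each 0 ≤ i ≤ j ≤ |w_s|, and each set N of the form N_s(K). Its start symbol is ⟨o, 0, |w_o|, N_o(∅)⟩. There are two kinds of rule:

  (R1) ⟨s,i,j,N⟩ → w_s[i:j]

  (R2) ⟨s,i,j,N⟩ → w_s[i:a] ⟨σ, i′, j′, N_σ(∅)⟩ ⟨s, b, j, N ∩ N_s({e})⟩

Every rule (R1) is included. A rule (R2) is included when i ≤ a ≤ b ≤ j, e ∈ N, and both of the following hold:

  w_e = w_s[:a] w_σ[i′:j′] w_s[b:],  (4)

  γ·E_σ ⊆ B(e), where γ = w_s[:a] w_σ[:i′]⁻¹.  (5)

There are polynomially many candidate rules, and each can be tested in polynomial time.

*Every generated string is in L_X.* We show by induction on derivations that if ⟨s,i,j,N⟩ derives z, then

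  w_s[:i] z w_s[j:] = h₁ ⋯ h_k w_s,

where h_l ∈ J(e_l), every e_l is in N, and e_l ≺ e_{l′} for l < l′. For (R1), take k = 0.

For (R2), write z = w_s[i:a]z₁z₂, where z₁ and z₂ are derived from the two non-terminals. Put u = w_s[:a], u′ = w_σ[:i′] and y = w_σ[i′:j′].

By induction and Lemma 3, u′z₁ = gu′y for some g ∈ H(σ). Since u = γu′, this gives uz₁ = γgγ⁻¹uy. Equation (4) gives uy = d_e w_s[:b]. Therefore

  w_s[:i] z w_s[j:] = uz₁z₂w_s[j:] = (γgγ⁻¹d_e) w_s[:b] z₂ w_s[j:].

By (5) and Lemma 8, the factor in parentheses lies in J(e). By induction, the rest is a product of the required form over children in N ∩ N_s({e}), followed by w_s. Each such child f satisfies e ≺ f, so the claim holds.

At the start symbol, Lemma 3 now gives z ∈ H(o)w_o = L_X.

*Every string in L_X is generated.* For s ∈ C, let (i,j) be the span of its tip in w_s. For s = o, use the root in place of the tip. We show that ⟨s,i,j,N_s(∅)⟩ derives the yield of the subtree at that node in any growth t of s. We use induction on the number of added marks.

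Let t be the graft of growths t_l of children e₁, …, e_k, listed from left to right. For each l in turn, apply (R2) with e = e_l and the following choices:

- (a,b) is the span in w_s of the node that becomes the tip of e_l;
- σ ∈ C has the same type as e_l;
- (i′,j′) is the span of the tip of σ.

The child e_l is available, since it is right of all the earlier ones. Condition (4) holds because e_l and σ have the same subtree at their tips. Condition (5) holds because γ is the element α constructed in Lemma 4.

The growth t_l corresponds to a growth of σ with fewer added marks than t. By induction, the first non-terminal on the right of the rule derives the required phrase. After the last child, or at once if k = 0, apply (R1). Taking s = o gives every sentence of L_X. ∎

The output need not reproduce the teacher's trees. It contains every placement of every phrase that passes (4) and (5), so it may be ambiguous. It may also contain empty rules, which the usual polynomial time conversion removes.

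## 6 Felicity Conditions and Their Limits

We now return to failure-driven learning. An *impasse* is an example that the learner's current grammar does not generate.

**Theorem 2:** Fix an alphabet. There is a deterministic learner, using concept and simplification questions, that behaves as follows on any felicitous presentation for any unambiguous binary grammar G with n non-terminals.

1. It changes its grammar only at impasses, and only by adding rules.
2. It never generates a string outside L(G).
3. It meets at most n impasses, and resolves each in time polynomial in the total length of the impasse examples so far.
4. Once every non-terminal has occurred in an example, it generates exactly L(G).

**Proof:** Begin with the empty language, and let X be the set of impasse examples. At each impasse, run the algorithm of Theorem 1 on X. Add its output with fresh non-terminals, together with a rule from the learner's start symbol to the new start symbol.

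We check by induction that X is felicitous and that the learner's language is L_X. Given this, an example is an impasse exactly when it contains a new non-terminal. So X contains the first example in which each non-terminal A occurs. That example contains T_A, because the presentation is felicitous. Hence X remains felicitous and Theorem 1 applies.

The trees of X have the same non-terminals as the whole presentation so far, so the concept question means the same for both. Since L_X only grows, adding the new grammar to the old one gives exactly the new L_X. The four statements follow. ∎

When X shows every non-terminal, the concept question is just membership. In that case X and the simplification question determine the whole language in polynomial time. For the grammar of Section 2, the single example aabb is enough.

Both readings of Nowlan's condition are needed. Call a learner *safe* if it never generates a non-sentence, on any felicitous presentation for any unambiguous binary grammar.

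**Theorem 3:** Fix an alphabet of ten letters. Suppose that, besides unannotated examples and membership queries, the learner is allowed only

(a) simplification questions, or only

(b) concept questions about the examples presented so far.

In either case, for each k ≥ 1, there is an unambiguous binary grammar with O(k) rules, and a felicitous presentation by sentences of length O(k²), with the following property. For every safe deterministic learner, the number of impasses plus the total length of its questions is at least 2ᵏ.

**Proof:** In each case we construct a grammar G*, a grammar G_z for each z ∈ {0,1}ᵏ, and a presentation for G* that contains a distinct sentence y_z ∉ L(G_z) for each z. They will have two properties:

- The part of the presentation before y_z is also a felicitous presentation for G_z.
- During that part, every question that does not contain z as a substring has the same answer for G* and G_z.

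This suffices. Run the learner on G*. If z occurs in none of its questions, then the run up to y_z is also a run on G_z, so safety makes y_z an impasse. Questions of total length ℓ contain at most ℓ different strings z, and the bound follows.

Both constructions use the following rules for 0 ≤ i < k, where z̄ denotes the bitwise complement of z:

  P_i → z_{i+1}P_{i+1} | z̄_{i+1}Q_{i+1},  Q_i → 0Q_{i+1} | 1Q_{i+1}.  (6)

(a) Add the base rules P_i → a and Q_i → a for all 0 ≤ i ≤ k, and the further rule Q_k → b. Let G_z start at P₀ and let G* start at Q₀, discarding useless non-terminals.

Then L(G*) consists of the strings ua with |u| ≤ k and ub with |u| = k, where u is binary. The language L(G_z) lacks only y_z = zb. In all these grammars, the simplifications of a sentence ua or ub are the sentence itself and the strings u′a with u′ a prefix of u.

Present the sentences ending in a in order of length, and then those ending in b. Each non-terminal first occurs with its base rule, and both properties hold.

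(b) Take (6) and a second copy of it with non-terminals P_i′ and Q_i′. Form G_z, with start symbol S, by adding

  P_k → a,  Q_k → a | b,  P_k′ → a′ | b,  Q_k′ → a′,

  R_i → pP_i | pP_i′ | qQ_i | qQ_i′  (0 ≤ i ≤ k),

  R_i → #R_{i+1}  (0 ≤ i < k),

  R₀ → rP₀,  S → R₀S | !.

The languages of P_i and P_i′ are disjoint, and their union is {0,1}^{k−i}{a,a′,b} whatever z may be. The languages of Q_i and Q_i′ are also disjoint, and do not depend on z. Each phrase of R₀ ends at its only letter from {a,a′,b}. So G_z is unambiguous.

Obtain G* from any one of these grammars by replacing R₀ → rP₀ with R₀ → rQ₀. Then L(G_z) is L(G*) without the sentences that contain rzb.

As base rules take those whose right side begins with 0, a or a′, together with R_i → pP_i and S → !. Let the first example be the concatenation, over 0 ≤ i ≤ k, of

  #ⁱp0^{k−i}a,  #ⁱp0^{k−i}a′,  #ⁱq0^{k−i}a,  #ⁱq0^{k−i}a′,

followed by the letter !. In each of our grammars, its tree contains every base tree. Any continuation is therefore felicitous, and from then on the concept question is just membership. Continue with the sentences y_z = rzb!. Both properties hold. ∎

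On these same presentations, the learner of Theorem 2 meets O(k) impasses and asks questions of total length polynomial in k.

## 7 Conclusion

Parse completion separates the examples that supply structure from those that supply recursion. For unambiguous binary grammars, we have shown that examples of the second kind can be replaced by polynomially many yes/no questions, provided each concept is introduced through its base phrase. The concept question confines the learner to the part of the language for which it has enough structure. The simplification question lets it explore that part and certify each recursive rule. A safe deterministic learner needs both.

The result has limits. The polynomial has high degree, and it is a polynomial in the length of the examples, which some grammars force to be exponential in the number of non-terminals. The teacher must answer questions about strings the learner constructs, which is more than Nowlan asked of a teacher. Unambiguity is used throughout: it lets a sentence name a tree, and it gives the count in Lemma 9. Whether a comparable felicity condition suffices for ambiguous grammars remains open.
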